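# LIMITS OF THE EATON–ZADEH IMPROVEMENT IN DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell's paper on discounted dynamic programming [1] ends by extending two improvement routines to Borel state spaces. The first, due to Howard [8], is known to approach the optimal return geometrically. The second, due to Eaton and Zadeh [7], needs less information. You are given two stationary plans, and are told only which has the larger return from each state. You *merge* them by acting, in each state, as the better one would. The merger is at least as good as both.

Chang, Givan and Chong [5] treated mergers of several plans, under the name of policy switching. For finite problems, convergence to an optimal plan has been proved when merging is supplemented by random mutation [6] or by steps of Howard's kind [4]. Hussing, Kearns, Roth, Sengupta and Sorrell [9] give examples in which one merger is much better than its constituents, and others in which it is far from optimal. We determine here how near to optimal one can come by merging alone, repeated at will, and how many plans this takes. We know of no earlier bounds of either kind.

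The starting plans must of course be chosen before the law of motion and the rewards are known. Let the discount factor be $\beta$, $0<\beta<1$, put $H=1/(1-\beta)$, and scale the rewards so that returns lie in $[0,1]$. When the numbers of states and acts are finite we denote them by $N$ and $m\ge2$. Say that a family of stationary plans has *strength* $t$ if $t$ is the largest number, possibly $\infty$, such that every assignment of acts to finitely many states, at most $t$ of them, is made by some member.

We prove the following.

(1) *Unlimited merging from a finite or countable family of strength $t$ falls short of the optimal return, in the worst case, by exactly $\beta^t$.* This holds on any Borel state space. (Theorem 1.)

(2) *Few starting plans are needed.* For fixed $m$ and $\beta$, a number equal to $\log N$ times a power of $1/\epsilon$ puts an $\epsilon$-optimal plan within reach in every problem. (Corollary to Theorem 1.)

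(3) *Far more mergers are needed.* Fix $m$ and $\beta\ge\frac12$. For $N$ large enough, depending on $\epsilon$, the number of starting plans and mergers together must in some problem be at least

$$\exp\left\{(1-o(1))\frac{\log^2(1/\epsilon)}{4\log(1/\beta)}\right\}\log N\qquad(\epsilon\to0).$$

If instead $m$ and $\epsilon\le\frac12$ are fixed and $\beta\to1$, the bound for large $N$ is $\exp\{(1-o(1))H\log H\log(1/\epsilon)\}\log N$. Both hold even if you choose the mergers with full knowledge of the problem, and merge any number of plans at a time. (Theorems 2 and 4.)

(4) *Both exponents in* (3) *are exact, constants included.* They are attained by merging two plans at a time in an order fixed in advance. (Theorems 3 and 4.)

(5) *For $\epsilon<\beta$, no deterministic procedure that only compares the returns of stationary plans avoids the factor $\log N$.* On an infinite state space no such procedure always succeeds. (Theorem 5.)

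(6) *These lower bounds do not extend to procedures that see the exact returns.* With $m$ acts and any Borel state space, the return functions of $O(mH^{18}\log(H/\epsilon))$ stationary plans, chosen one after another, are enough to find an $\epsilon$-optimal plan. (Theorem 6.)

Throughout we count plans, not arithmetic operations.

**2. Definitions and notation.** The state space $S$ and the set of acts $A$ are non-empty Borel sets. When $A$ is finite we take $A=\{0,\dots,m-1\}$. With $S,A,\beta$ fixed, a *problem* is a law of motion $q$ and a reward function $r$, as in [1], with $0\le r\le1-\beta$. Any bounded reward can be put in this range by a change of origin and scale.

A *plan* will always be a non-randomized stationary plan, that is, a Baire function $f$ from $S$ to $A$. Its return is $I(f)$, and its operator is

$$T_fu(s)=\int[r(s,f(s),s')+\beta u(s')]\,dq(s'\mid s,f(s)).$$

We write $T_a$ when $f\equiv a$. The operator $T_f$ is monotone, $T_f(u+c)=T_fu+\beta c$ for constant $c$, and $T_f^nu$ converges uniformly to the fixed point $I(f)$ ([1], Theorems 3, 5). The optimal return $u^*$ is the pointwise supremum of the $I(f)$, and if $A$ is finite it is the return of one plan ([1], Theorems 6(b), 7(b)). A plan is *$\epsilon$-optimal* if $I(f)\ge u^*-\epsilon$ everywhere. Norms are supremum norms, and $C$ and the constants implied by $O(\cdot)$ are absolute.

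A plan $h$ is a *merger* of $g_1,\dots,g_n$ if, for each $s$, $h(s)=g_i(s)$ for some $i$ that maximizes $I(g_i)(s)$. Ties may be broken in any way. We write $f\vee g$ for the merger of $f,g$ that breaks ties in favor of $f$. For every merger,

$$I(h)\ge\max_i I(g_i).$$

Indeed $u=\max_iI(g_i)$ satisfies $T_hu\ge u$. This is Maitra's proof of [1], Theorem 8(b).

A *derivation* from a family $F$ of plans is a finite sequence of plans, each either taken from $F$ or formed as a merger of specified earlier terms, its *parents*. The *ancestors* of a term are the term itself, its parents, their parents, and so on. Its *sources* are the ancestors taken from $F$. If all the sources of a term use the same act at $s$, so does the term.

A *scheme* is a list of instructions, fixed before the problem is known, each of which names a plan or orders the merger of two earlier terms. In any problem it produces a derivation.

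We need a standard fact about hashing (compare Carter and Wegman [3]).

LEMMA 1. *Let $M_1,\dots,M_K$ be positive integers, each dividing the one before. On any set of $n$ elements there is a list of $O(M_1\log(2Kn))$ integer-valued functions such that, for every $i$ and any two distinct elements, at most a fraction $2/M_i$ of the functions give them values congruent modulo $M_i$.*

PROOF. Choose $J$ functions with independent values, uniform on $\{1,\dots,M_1\}$. By Chernoff's bound, the requirement fails for a given pair and a given $i$ with probability at most $\exp(-J/3M_1)$. Any $J>3M_1\log(Kn^2)$ therefore suffices.

**3. The reach of repeated merging.** The examples of this section and the next use a combination lock, a familiar device in reinforcement learning. As in an example of [9], a wrong act is made to look better than a right act that is not followed up.

A *lock* consists of distinct states $x_1,\dots,x_k$, acts $c_1,\dots,c_k$, called *keys*, and positive numbers $\epsilon_1,\dots,\epsilon_k$ with $\epsilon_j<\beta\epsilon_{j+1}$ and $\epsilon_k\le1$. At $x_j$, any act other than $c_j$ leaves the system at $x_j$ and pays $(1-\beta)(1-\epsilon_j)$. The key pays $1-\beta$ and, if $j<k$, moves the system to $x_{j+1}$. The motion following the last key, and the rest of the problem, are arbitrary.

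Call $1-I(f)$ the *loss* of $f$. If $f$ does not use the key at $x_j$, its loss there is $\epsilon_j$. If it does, and $j<k$, its loss there is $\beta$ times its loss at $x_{j+1}$. Say that $f$ *opens* $x_j$ if it uses the key there and its loss there is at most $\epsilon_j$.

LEMMA 2. *If some term of a derivation has loss less than $\epsilon_1$ at $x_1$, then there is a term that opens $x_k$ and whose sources each use all $k$ keys.*

PROOF. A plan that opens $x_j$, $j<k$, has loss at most $\epsilon_j/\beta<\epsilon_{j+1}$ at $x_{j+1}$. It therefore opens $x_{j+1}$.

Suppose next that a term $h$ opens $x_j$ and that none of its other ancestors does. We show that all its ancestors use the key at $x_j$. Let $g$ be an ancestor that uses the key and is a merger. Some parent of $g$ with least loss at $x_j$ uses the key. That parent does not open $x_j$, so its loss exceeds $\epsilon_j$. Hence every parent of $g$ has loss exceeding $\epsilon_j$, and must use the key. The assertion follows by descending from $h$.

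Now let $h_0$ be the term in the hypothesis. It opens $x_1$. For $j=1,\dots,k$, let $h_j$ be the earliest ancestor of $h_{j-1}$ that opens $x_j$. These exist by the first paragraph. By the second, all sources of $h_j$ use $c_j$ at $x_j$. The sources of $h_k$ are sources of every $h_j$, so $h_k$ is the required term.

THEOREM 1. *Let $F$ be a non-empty finite or countable family of strength $t$, and let $u_F$ be the pointwise supremum of the returns of plans derivable from $F$. Then the supremum, over all problems, of $\|u^*-u_F\|$ is $\beta^t$, where $\beta^\infty=0$. The same is true if only the mergers $f\vee g$ are allowed.*

PROOF. For non-empty $G\subset F$, enumerate the closure of $G$ under $\vee$ as $g_1,g_2,\dots$, and put $v_G=\sup_nI(g_n)$. The plans $h_1=g_1$, $h_n=h_{n-1}\vee g_n$ have returns increasing to $v_G$. If all members of $G$ use $a$ at $s$, then $I(h_n)(s)=T_aI(h_n)(s)$, and by monotone convergence

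$$v_G(s)=T_av_G(s).\tag{1}$$

Fix a plan $g$ and an integer $n\le t$. For a set $B$ of at most $n$ states, let $G(B)$ be the non-empty set of members of $F$ that agree with $g$ on $B$. We claim that, for $0\le j\le n$,

$$v_{G(B)}\ge I(g)-\beta^j\quad\text{everywhere, if }|B|\le n-j.$$

For $j=0$ this holds because returns lie in $[0,1]$. Assume it for $j$, let $|B|\le n-j-1$, take any $s$, and put $B'=B\cup\{s\}$. Since $G(B')\subset G(B)$, (1) gives

$$v_{G(B)}(s)\ge v_{G(B')}(s)=T_gv_{G(B')}(s)\ge I(g)(s)-\beta^{j+1}.$$

This proves the claim. Taking $B$ empty and $j=n$, and varying $g$ and $n$, we get $u_F\ge v_F\ge u^*-\beta^t$.

Conversely, let $t$ be finite. Some assignment of acts to $k=t+1$ states is made by no member of $F$. Make these the states and keys of a lock; $\epsilon_1$ can be any positive number less than $\beta^t$. Let the last key leave the system at $x_k$, and let all other states be absorbing with reward 0. Then $u^*(x_1)=1$, while Lemma 2 gives $u_F(x_1)\le1-\epsilon_1$. This finishes the proof.

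Thus a countable $F$ yields the optimal return in every problem exactly when it makes every finite assignment. If $S$ is infinite and $2\le m<\infty$, any finite family treats some two states alike, so its strength is at most 1.

From now on $0<\epsilon<1$, and

$$\lambda=\log(1/\beta),\qquad\tau=\lambda^{-1}\log(1/\epsilon),$$

so that $\beta^\tau=\epsilon$.

COROLLARY. *Let $S$ and $A$ be finite, and suppose $t=\lceil\tau\rceil$ satisfies $2\le t\le N$. The least size of a family from which an $\epsilon$-optimal plan can be derived in every problem lies between $m^{t-2}\log_m(N-t+2)$ and $\lceil tm^t\log(mN)\rceil$.*

PROOF. There are finitely many plans, so $u_F$ is the return of a derivable plan. By Theorem 1 the families in question are those of strength at least $t$. The bounds for these are classical (see Kleitman and Spencer [10] for $m=2$), and we recall the argument. The probability that $n$ independent uniform plans miss some assignment to $t$ states is less than $(mN)^t\exp(-nm^{-t})$, which gives the upper bound. For the lower bound, fix $t-2$ states. For each of the $m^{t-2}$ assignments to them, the members making that assignment must distinguish any two of the other $N-t+2$ states.

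REMARK. If the law of motion is deterministic and $F$ is finite, one merger of all of $F$ is already $\beta^t$-optimal. For, from any state, some member of $F$ follows an optimal plan for $t$ days. The cost found in the next section is therefore due to chance moves.

**4. A lower bound for the number of mergers.** By Lemma 2, a lock forces the sources of some term to agree on its keys. We now put behind the lock a large set of states on which these same sources must seldom agree on a non-zero act. A single term can meet both demands for only a small fraction of the possible locks. The count resembles those used for approximate membership tests [2] and cover-free families [12].

THEOREM 2. *Fix $m\ge2$, $\beta$, $\epsilon$, and an integer $k\ge2$ with $\beta^k>\epsilon$. Put*

$$\rho=\frac{(m-1)(\beta^k-\epsilon)}{(1-\beta)\epsilon},\qquad L=\left\lfloor\tfrac13\rho^{k-2}\log_2N\right\rfloor.$$

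*For all sufficiently large $N$ there is a probability distribution on problems with $N$ states which has the following property. For every family $F$ of at most $L$ plans, the probability that some derivation from $F$ of length at most $L$ contains an $\epsilon$-optimal plan is at most $\exp(-N^{1/7})$.*

PROOF. Put $w=(m-1)/\rho$. Choose $\gamma<\beta$ so near $\beta$ that $\gamma^k>\epsilon$ and

$$w_0=\frac{(1-\beta)\epsilon}{\gamma^k-\beta\epsilon}<\frac{(1-\beta)\epsilon}{\beta^k-\epsilon}=w.$$

The numbers $\epsilon_j=\beta\epsilon\gamma^{-j}$ satisfy the conditions for a lock, and $\epsilon_1>\epsilon$.

Let $n=\lfloor\sqrt N\rfloor$, and fix $n$ disjoint *blocks* of $n$ states each. The remaining states are absorbing, with reward 0. In each block, independently, choose distinct states $x_1,\dots,x_k$ uniformly at random, and make them a lock. Take $c_1=0$, $c_2=1$, and choose $c_3,\dots,c_k$ independently and uniformly from $\{1,\dots,m-1\}$.

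Let $Y$ be the rest of the block. The key at $x_k$ moves the system to a uniformly distributed state of $Y$. In $Y$, act 0 pays $1-\beta$ and again moves the system to a uniformly distributed state of $Y$; any other act pays 0 and leaves it where it is. The optimal return is 1 throughout the block.

If a plan uses non-zero acts on a fraction $\varphi$ of $Y$, its average loss $d$ over $Y$ satisfies $d=\varphi+(1-\varphi)\beta d$. Thus $\varphi=(1-\beta)d/(1-\beta d)$. If the plan opens $x_k$, then $\beta d\le\epsilon_k$, so $d\le\epsilon\gamma^{-k}$ and

$$\varphi\le w_0.\tag{2}$$

For non-empty $G\subset F$, let $P(G)$ be the set of states at which all members of $G$ use one and the same non-zero act. Say that $G$ *serves* a block if

(a) $P(G)$ contains at most $wn$ states of the block;

(b) all members of $G$ use $c_j$ at $x_j$, for $3\le j\le k$;

(c) $x_2\in P(G)$ and $x_1\notin P(G)$.

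If a derivation contains an $\epsilon$-optimal plan, each block is served by the set of sources of one of its terms. To see this, take the term given by Lemma 2, and let $G$ be its set of sources. Conditions (b) and (c) are immediate. The term uses non-zero acts throughout $P(G)$, so by (2) this set contains at most $w_0n+k$ states of the block. For large $N$ this is at most $wn$.

Now fix non-empty subsets $G_1,\dots,G_L$ of $F$, and consider one block. Let $Z$ be the number of indices $l$ for which $G_l$ satisfies (a) and (b). Condition (a) does not depend on the random choices. If it holds, then $x_3,\dots,x_k$ all fall in $P(G_l)$ with probability at most $w^{k-2}$. Given that they do, the keys match with probability $(m-1)^{-(k-2)}$. Hence

$$EZ\le L\rho^{-(k-2)}\le\tfrac13\log_2N.$$

Condition on $x_3,\dots,x_k$ and their keys. The $Z$ sets $P(G_l)$ just counted cut the other $n'=n-k+2$ states of the block into at most $2^Z$ cells, of sizes $n_i$, say. The probability that $x_1,x_2$ fall in the same cell is

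$$\sum_i\frac{n_i(n_i-1)}{n'(n'-1)}\ge\sum_i\left(\frac{n_i}{n'}\right)^2-\frac1{n'}\ge2^{-Z}-\frac1{n'}.$$

When they do, all $Z$ candidates fail (c). By Jensen's inequality, the probability that no $G_l$ serves the block is at least $N^{-1/3}-1/n'$, which exceeds $\frac12N^{-1/3}$ for large $N$.

The blocks are independent, and there are at most $2^{L^2}$ lists $G_1,\dots,G_L$. So the probability that some list serves every block is at most

$$2^{L^2}\exp(-\tfrac12nN^{-1/3}).$$

Since $L$ is at most a fixed multiple of $\log N$, this is less than $\exp(-N^{1/7})$ for large $N$. The theorem follows.

The distribution does not depend on $F$, so the bound also holds for starting plans chosen at random, independently of the problem.

**5. A scheme that meets the bound.** The proof of Theorem 1 keeps a subfamily for every set of states that might have been visited. To save plans, we record a visited state only by the cell of a partition in which it lies. We let the partition grow coarser from day to day, since a late confusion between two states is discounted.

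THEOREM 3. *Let $K$ be a positive integer with $\delta=\epsilon-\beta^K>0$. For $1\le i\le K$ let $M_i$ be the least power of 2 with*

$$M_i\ge K+K^3(1-\beta)\beta^{i-1}/\delta.$$

*For every $N\ge2$ there is a scheme, of length at most*

$$CK^2mM_1^2\,(\log N)\max_{1\le i\le K}\left(\frac{emM_i}{i}\right)^i,\tag{3}$$

*whose last term is $\epsilon$-optimal in every problem with $N$ states and $m$ acts, however ties are broken.*

PROOF. Take the functions on $S$ given by Lemma 1, and fix one of them. Call two states equivalent at level $i$ if their values are congruent modulo $M_i$, and call the classes *$i$-cells*. Each $i$-cell lies in an $(i+1)$-cell.

An *$i$-pattern* is an assignment of acts to at most $i$ of the $i$-cells. The only 0-pattern is empty, and patterns of different levels are regarded as different. A plan *fits* a pattern if it uses the assigned act throughout each assigned cell. An $(i+1)$-pattern $\omega'$ is a *successor* of an $i$-pattern $\omega$ if every cell assigned by $\omega$ lies in a cell to which $\omega'$ assigns the same act, and $\omega'$ assigns at most one cell besides these. A pattern has at most $1+mM_1$ successors, and a plan that fits a successor fits the pattern.

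Define plans $f_\omega$ by downward induction on the level. If $\omega$ has level $K$, or has no successors, name any plan that fits it. Otherwise merge the plans $f_{\omega'}$ of its successors, two at a time. Then $f_\omega$ fits $\omega$, and

$$I(f_\omega)\ge I(f_{\omega'})\quad\text{for every successor }\omega'.\tag{4}$$

Do this for each function on the list, and finally merge the plans belonging to the 0-patterns. The list has $O(KM_1\log N)$ functions. For each there are at most $\sum_{j\le i}\binom{M_i}{j}m^j\le(emM_i/i)^i$ patterns of level $i\ge1$. This gives the length (3).

Now take any problem, an optimal plan $g$, and a state $s$. Let $X_1=s,X_2,\dots$ be the states visited under $g$. For a fixed function on the list, let $V_i$ be the event that no two different states among $X_1,\dots,X_i$ lie in the same $i$-cell, with $V_0$ the sure event. These events decrease. Put $p_i=1-\Pr(V_i)$.

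On $V_i$, let $\omega_i$ be the $i$-pattern that assigns $g(X_j)$ to the cell of $X_j$, for $j\le i$. For $i\ge1$ it is a successor of $\omega_{i-1}$. Put

$$d_i=E[(u^*-I(f_{\omega_i}))(X_{i+1});\,V_i].$$

On $V_i$, the plans $f_{\omega_i}$ and $g$ use the same act at $X_i$. With (4) this gives, on $V_i$,

$$(u^*-I(f_{\omega_{i-1}}))(X_i)\le(u^*-I(f_{\omega_i}))(X_i)=\beta E[(u^*-I(f_{\omega_i}))(X_{i+1})\mid X_1,\dots,X_i].$$

On $V_{i-1}\setminus V_i$ the left side is at most 1. Hence $d_{i-1}\le p_i-p_{i-1}+\beta d_i$. Also $d_K\le1-p_K$, and summation by parts gives

$$d_0\le\beta^K+(1-\beta)\sum_{i=1}^K\beta^{i-1}p_i.$$

The process $X_1,X_2,\dots$ does not depend on the function chosen. By Lemma 1, the average of $p_i$ over the list is at most $\binom i2\cdot2/M_i\le K^2/M_i$. The average of $d_0$ is therefore at most $\beta^K+\delta=\epsilon$. So one of the plans in the final merging has return at least $u^*(s)-\epsilon$ at $s$, and the same is true of the last term. Since $s$ was arbitrary, the theorem is proved.

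To compare the two bounds, let $L_0(N)$ be the least $L$ for which there is a family of at most $L$ plans from which, in every problem, some derivation of length at most $L$ contains an $\epsilon$-optimal plan. Let $L_1(N)$ be the least length of a scheme whose last term is $\epsilon$-optimal in every problem. Clearly $L_0\le L_1$. Put

$$z=\log\frac m{(1-\beta)\epsilon},\qquad\Phi=\max_{0\le\theta\le\tau}\theta(z-\lambda\theta).$$

Thus $\Phi=z^2/4\lambda$ if $\epsilon\le1/(mH)$, and $\Phi=\tau\log(mH)$ otherwise. Taking $\theta=\tau/2$ shows that $\Phi\ge\tau z/4$.

THEOREM 4. *Let $m\ge2$, $\epsilon\le\frac12\le\beta$ and $\tau\ge8$. For $N$ sufficiently large, depending on $m,\beta,\epsilon$,*

$$\log\frac{L_j(N)}{\log N}=\Phi+O(\tau\log z+z),\qquad j=0,1.$$

PROOF. We have $z>2$ and $\log2\le\lambda\tau\le z$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$1-\epsilon^{1/z}\ge1/(3z).\tag{5}$$

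For the lower bound, the maximum defining $\Phi$ is attained at $\theta=\min(\tau,z/2\lambda)\ge\tau/2$. Put $k=\lfloor(1-1/z)\theta\rfloor$. Then $2\le k\le\tau$ and $\epsilon\beta^{-k}\le\epsilon^{1/z}$. By (5), $\beta^k-\epsilon\ge\beta^k/(3z)$, so that $\rho\ge e^{z-\lambda\theta}/(6z)$. Since $k-2\ge\theta-\tau/z-3$ and $0\le z-\lambda\theta\le z$,

$$(k-2)\log\rho\ge\Phi-\tau-3z-\tau\log(6z).$$

Theorem 2 now gives the required bound for $L_0$.

For the upper bound put $K=\lceil(1+1/z)\tau\rceil\le2\tau$. By (5), $\delta\ge\epsilon/(3z)$. Also

$$(1-\beta)K\le\lambda K\le\lambda\tau+2\le2z.$$

For $i\le K$ it follows that $m\le e^2e^{z-\lambda i}$ and $mK^2(1-\beta)\beta^{i-1}/\delta\le24z^3e^{z-\lambda i}$. Therefore $mM_i/K\le Cz^3e^{z-\lambda i}$. Using $(K/i)^i\le e^K$, we obtain

$$i\log(emM_i/i)\le i(z-\lambda i)+O(\tau\log z).$$

If $i\le\tau$, the first term on the right is at most $\Phi$. If $\tau<i\le K$, it is at most $\tau(z-\lambda\tau)+(K-\tau)z\le\Phi+\tau+z$. Finally $K\le2ze^z$, so $\log(K^2mM_1^2)=O(z)$. Substitution in (3) gives the required bound for $L_1$.

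REMARKS. For fixed $m,\beta$ and $\epsilon\to0$ we have $\Phi\sim\log^2(1/\epsilon)/4\lambda$. For fixed $m,\epsilon$ and $\beta\to1$ we have $\Phi\sim H\log H\log(1/\epsilon)$. In both cases the error term is $o(\Phi)$, which gives results (3) and (4) of the Introduction. By contrast, $\lceil\tau\rceil$ steps of Howard's routine give an $\epsilon$-optimal plan on any state space, when $A$ is finite. That routine uses the functions $T_aI(f)$, which are returns of non-stationary plans.

**6. Further results.** We now drop the requirement that new plans be mergers. A *procedure* knows $S,A,\beta,\epsilon$, but not $q$ or $r$. It names plans one at a time, each determined by the information received so far. It *succeeds* if it stops after finitely many steps and the last plan named is $\epsilon$-optimal.

An *ordinal* procedure is told, for every state, the ordering of the returns of the plans it has named, including ties. This is the information that merging uses. A *numerical* procedure is told the functions $I(f)$ themselves.

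THEOREM 5. *Let $m\ge2$ and $\epsilon<\beta$. If an ordinal procedure succeeds in every problem, then $S$ is finite, and in some problem the procedure names at least $\log_2N$ plans.*

PROOF. Consider the problem in which every state is absorbing, act 0 pays $1-\beta$, and other acts pay 0. Let the procedure name $f_1,\dots,f_L$. If $S$ has more than $2^L$ elements, there are distinct $x,y$ such that, for every $i$, $f_i(x)=0$ exactly when $f_i(y)=0$.

Change the problem at $x$ only. Let act 0 stay at $x$ and pay $(1-\beta)\eta$, where $0<\eta<\beta-\epsilon$. Let the other acts pay 0 and lead to $y$. Now $I(f_i)(x)$ is $\eta$ if $f_i(x)=0$, and is 0 otherwise. All the orderings are as before, so the procedure names the same plans. None is $\epsilon$-optimal, since $u^*(x)=\beta$.

For fixed $m,\beta$ and $\epsilon<\beta$, Theorem 3 shows that $\log N$ is the correct order. For numerical procedures the size of $S$ does not matter.

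THEOREM 6. *Let $S$ be any Borel set, let $A$ have $m$ elements, and let $\epsilon\le\frac12$. There is a numerical procedure that succeeds in every problem and names $O(mH^{18}\log(H/\epsilon))$ plans.*

The difficulty is that a stationary plan cannot try an act for one day only. We try it on a set of states, and refine the set until returning to it does little more than repeat the effect of the first trial. As in proofs of Szemerédi's regularity lemma, a bounded monotone quantity limits the number of refinements.

LEMMA 3. *Let $f,g$ be plans, $v=I(f)$, and $\alpha=T_gv-v$. For Borel $B$, let $g_B$ be $g$ on $B$ and $f$ elsewhere. Suppose a number $D>0$ is known such that $\|I(g_B)-I(g_{B'})\|\le D$ for all $B,B'$, and let $0<\eta<1$. By naming $O((H/\eta)^4\log(2/\eta))$ plans $g_B$, a numerical procedure can find a Baire function $b$ such that, at each state,*

(a) *$v+b\le I(g_B)$ for one of the plans named;*

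(b) *$\max(b,b/H)\ge\alpha-\eta D$ and $\min(b,b/H)\le\alpha+\eta D$.*

PROOF. First name $f=g_\emptyset$. Put $\gamma=\eta/6$, and let $M$ be the least odd integer with $M\ge2H/\gamma$. We construct finite Borel partitions $\Pi_0,\dots,\Pi_M$ of $S$, starting with $\Pi_0=\{S\}$.

Given $\Pi_j$, use Lemma 1 to obtain $O(M\log(2|\Pi_j|))$ colorings of its cells with $M$ colors, in which any two cells have the same color at most a fraction $2/M$ of the time. For each coloring and each color, name $g_W$, where $W$ is the union of the cells of that color. Let $b_j(s)$ be the average over the colorings of $I(g_W)(s)-v(s)$, with $W$ the color class containing $s$. Obtain $\Pi_{j+1}$ by splitting the cells of $\Pi_j$ according to the value of $\lfloor b_j/(\gamma D)\rfloor$.

Since $|b_j|\le D$, we have $\log|\Pi_j|=O(M\log(2/\eta))$. The number of plans named is therefore $O(M^4\log(2/\eta))$. Let $b$ be the pointwise median of $b_0,\dots,b_{M-1}$. Each $b_j$ is an average and so satisfies (a); hence $b$ does too.

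To prove (b), fix $s$. Let $B_j$ be its cell in $\Pi_j$, and put $d_j=I(g_{B_j})-v$. Let $W$ be the color class containing $B_j$ in one of the colorings. The plans $g_W$ and $g_{B_j}$ act alike until the system enters $W\setminus B_j$. So if $Y_0=y,Y_1,\dots$ are the states visited under $g_{B_j}$,

$$|I(g_W)(y)-I(g_{B_j})(y)|\le D\sum_{n\ge0}\beta^n\Pr(Y_n\in W\setminus B_j).$$

Averaging over the colorings gives $|b_j-d_j|\le2HD/M\le\gamma D$ on $B_j$. By the definition of $\Pi_{j+1}$,

$$|d_j(y)-d_j(s)|\le3\gamma D\quad\text{for }y\in B_{j+1}.\tag{6}$$

For any $y$, the left side of (6) is at most $2D$.

Now start at $X_0=s$, use $g$ on the first day and $f$ afterward, and let $\sigma_j$ be the first $n\ge1$ with $X_n\in B_j$. Terms with $\sigma_j=\infty$ are taken to be zero below. We have $d_j(s)=\alpha(s)+\beta Ed_j(X_1)$. Outside $B_j$, the function $d_j$ equals $\beta$ times its expected value after one day of $f$. Consequently

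$$d_j(s)=\alpha(s)+E[\beta^{\sigma_j}d_j(X_{\sigma_j})].\tag{7}$$

Put $\mu_j=E\beta^{\sigma_j}$ and $\nu_j=E[\beta^{\sigma_j};\,\sigma_{j+1}>\sigma_j]$. The $\sigma_j$ are non-decreasing, so $\mu_j-\mu_{j+1}\ge(1-\beta)\nu_j$. Since $0\le\mu_j\le\beta$, we get $\sum_j\nu_j<H$. Thus $\nu_j\le\gamma$ for more than half of the indices $j<M$.

If $\sigma_{j+1}=\sigma_j<\infty$, then $X_{\sigma_j}\in B_{j+1}$. So for an index with $\nu_j\le\gamma$, (6) and (7) give $|(1-\mu_j)d_j(s)-\alpha(s)|\le5\gamma D$, and therefore

$$|(1-\mu_j)b_j(s)-\alpha(s)|\le\eta D.$$

As $1/H\le1-\mu_j\le1$, this $b_j(s)$ satisfies both inequalities in (b). The median lies between two such values, and the left sides in (b) are increasing in $b$. This proves (b).

PROOF OF THEOREM 6. Put $G(s,a)=u^*(s)-T_au^*(s)$. Then $0\le G\le1$, and at each state some act has $G=0$. The procedure keeps a Borel set of *live* pairs $(s,a)$ and a number $\Delta$, such that every pair with $G=0$ is live and every live pair has $G\le\Delta$. Initially all pairs are live and $\Delta=1$.

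A plan $f$ that uses only live acts has $T_fu^*\ge u^*-\Delta$, and so $I(f)\ge u^*-H\Delta$. It is enough to halve $\Delta$ by naming $O(mH^{18})$ plans, since after $\lceil\log_2(H/\epsilon)\rceil$ halvings every live plan is $\epsilon$-optimal.

Put $D=H\Delta$ and $\eta=1/(12H^3)$, and take a live plan $f$. For each $a$, apply Lemma 3 with $g=a$ where $a$ is live and $g=f$ elsewhere. Let $f'$ be a merger of $f$ and all the plans named in these applications. It is live, and

$$I(f')\ge T_aI(f)-\eta D\quad\text{wherever }a\text{ is live}.$$

Indeed, where $\alpha\le\eta D$ this follows from $I(f')\ge I(f)$. Elsewhere (b) gives $b\ge\alpha-\eta D$, and (a) applies. Since acts with $G=0$ are live,

$$\|u^*-I(f')\|\le\beta\|u^*-I(f)\|+\eta D.$$

After $\lceil H\log(1/\eta)\rceil$ repetitions we have a live plan $f$ with $0\le u^*-I(f)\le2H\eta D$.

Apply Lemma 3 once more to this $f$, for each $a$. Where $a$ is live,

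$$|\alpha+G|=|(u^*-I(f))-(T_au^*-T_aI(f))|\le2H\eta D.$$

With $\kappa=3H\eta D$, part (b) of the Lemma gives

$$\max(b,b/H)\ge-G-\kappa,\qquad\min(b,b/H)\le-G+\kappa.$$

Discard the live pairs with $b<-H\kappa$. (Elimination of acts by such tests goes back to MacQueen [11].) By the first inequality, no pair with $G=0$ is discarded. By the second, every remaining pair has $G\le(H+1)\kappa\le6H^3\eta\Delta=\Delta/2$. The number of plans named in this halving is $O(mH^{17}\log^2(2H))=O(mH^{18})$, as required.

REMARK. We have not tried to reduce the exponent 18. The best power of $H$ in Theorem 6 is left open, as is the best coefficient of $\log N$ for ordinal procedures that are not confined to merging.

## REFERENCES

[1] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[2] CARTER, L., FLOYD, R., GILL, J., MARKOWSKY, G. and WEGMAN, M. (1978). Exact and approximate membership testers. *Proc. Tenth ACM Symp. Theory of Computing* 59–65.

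[3] CARTER, J. L. and WEGMAN, M. N. (1979). Universal classes of hash functions. *J. Comput. System Sci.* **18** 143–154.

[4] CHANG, H. S. (2021). On-line policy iteration with policy switching for Markov decision processes. arXiv:2112.02177.

[5] CHANG, H. S., GIVAN, R. and CHONG, E. K. P. (2004). Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems* **14** 309–341.

[6] CHANG, H. S., LEE, H.-G., FU, M. C. and MARCUS, S. I. (2005). Evolutionary policy iteration for solving Markov decision processes. *IEEE Trans. Automat. Control* **50** 1804–1808.

[7] EATON, J. H. and ZADEH, L. A. (1962). Optimal pursuit strategies in discrete-state probabilistic systems. *J. Basic Engineering* **84** 23–29.

[8] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes*. Wiley, New York.

[9] HUSSING, M., KEARNS, M., ROTH, A., SENGUPTA, S. and SORRELL, J. (2024). Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739.

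[10] KLEITMAN, D. J. and SPENCER, J. (1973). Families of $k$-independent sets. *Discrete Math.* **6** 255–262.

[11] MACQUEEN, J. (1967). A test for suboptimal actions in Markovian decision problems. *Operations Res.* **15** 559–561.

[12] STINSON, D. R., WEI, R. and ZHU, L. (2000). Some new bounds for cover-free families. *J. Combin. Theory Ser. A* **90** 224–234.
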